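\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Causal Network Inference from a Few Unknown Mixtures\\ via Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse causal network is often observed only through sensors that each record an unknown linear mixture of its nodes. We show that group sparsity resolves this ambiguity for Gaussian multivariate autoregressive (MAR) networks, even with far fewer sensors than nodes. If every node has at most $m$ parents and $m$ children, then $2m$ sensors and model order $2m$ generically determine the connections, their coefficients and the mixing matrix, however large the network is. The only other condition is topological, and it is necessary. If the innovations are uncorrelated and no two nodes drive each other, order two is enough. The number of sensors is optimal within a factor of four, and for correlated innovations the order $2m$ is exactly optimal. With as many sensors as nodes and order $m^3$, an algorithm recovers any topology in time polynomial in the network size, with an exponent independent of $m$.
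\end{abstract}

\section{Introduction}

Networks of causal influence are usually inferred from time series recorded at their nodes. In many applications the nodes cannot be recorded. In electroencephalography (EEG) and magnetoencephalography (MEG), each sensor receives a superposition of signals from many brain regions. The weights of this superposition, called the lead field, are uncertain, and there may be more active regions than sensors. A network fitted to the sensors need not resemble the network among the regions.

We model the $N$ nodes by a multivariate autoregressive (MAR) process of order $p$, observed by $K$ sensors:
\begin{equation}\label{eq:model}
x(t)=\sum_{r=1}^p A_r x(t-r)+u(t),\qquad y(t)=Lx(t)+\eta(t).
\end{equation}
The innovations $u(t)\sim\mathcal N(0,\Sigma)$ and the sensor noise $\eta(t)\sim\mathcal N(0,R)$ are independent white sequences, with $\Sigma\succ0$ and $R\succeq0$. The process is stable and stationary. Only $y$ is observed, and $A=(A_1,\dots,A_p)$, $L$, $\Sigma$ and $R$ are all unknown. The influence of node $j$ on node $i$ is the \emph{filter} $a_{ij}=(a_{ij}(1),\dots,a_{ij}(p))$, made of the $(i,j)$ entries of the $A_r$.

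Bolstad, Van Veen and Nowak \cite{bvn} studied networks in which most filters vanish as a group, which they called sparse MAR time-series (SMART) models. For directly observed nodes they gave a condition, based on a false connection score, under which the Group Lasso finds the connections. They showed the benefit of leaving self-connections unpenalized, and traced failures to parallel paths. They also noted that normalizing the channels conjugates the $A_r$ by a diagonal matrix. When $L$ is unknown, every invertible matrix $T$ acts in this way:
\begin{equation}\label{eq:gauge}
(A_r,\;L,\;\Sigma)\longmapsto(TA_rT^{-1},\;LT^{-1},\;T\Sigma T^{\top})
\end{equation}
leaves the distribution of $y$ unchanged. When $K<N$ there are further ambiguities, since $x(t)$ is no longer a function of $Lx(t)$. For these reasons, existing methods usually rely on non-Gaussian innovations, interventions, or a known lead field.

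Our main result is that the SMART structure itself removes these ambiguities. Under an explicit topological condition, and for almost all coefficients and lead fields, the true network is the only sparsest network that explains the sensor covariances. The number of sensors and lags required depends on the degrees of the nodes and \emph{not on $N$}. For example, four sensors determine a ring of any length, with all its filters and the whole $4\times N$ lead field.

Section~\ref{sec:background} defines the problem and reviews earlier work. Section~\ref{sec:main} states the result and shows how sharp its conditions are. The parallel network of \cite{bvn} turns out to be extremal here as well. Section~\ref{sec:recovery} gives a consistent estimator and a polynomial-time algorithm, and Section~\ref{sec:examples} treats examples. Proofs are in the appendices.

\section{Graph Inference from Mixed Measurements}\label{sec:background}

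\subsection{Sparsest Explanations}

The \emph{pattern} $\Sp$ of a model consists of all pairs $(i,i)$ and all pairs $(i,j)$ with $a_{ij}\ne0$. Self-connections are thus free of charge, as in \cite{bvn}. A \emph{connection} $j\to i$ is a pair $(i,j)\in\Sp$ with $i\neq j$. Let $V$ be the space of $N\times N$ matrices supported on $\Sp$.

We treat two settings. In the \emph{uncorrelated setting}, all models considered have diagonal $\Sigma$. In the \emph{correlated setting}, $\Sigma$ is unrestricted.

A \emph{rival} of a model is a model $(A',L',\Sigma',R')$ with the same $N$ and $p$, the same distribution of $y$, and a pattern $\Sp'$ with $|\Sp'|\le|\Sp|$. No restriction is placed on the degrees or topology of a rival. A model is \emph{identifiable} if every rival satisfies $A_r'=TA_rT^{-1}$ and $L'=LT^{-1}$ for a monomial matrix $T$, that is, a permutation times an invertible diagonal matrix. The pattern, filters and lead field are then determined up to the labels and units of the nodes.

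\subsection{Network Topology}

Let $\Sp_i=\{j:(i,j)\in\Sp\}$ be the parents of $i$ and $\Ch_j=\{i:(i,j)\in\Sp\}$ the children of $j$. Both sets contain the node itself. Let $m$ be an upper bound on all $|\Sp_i|$ and $|\Ch_j|$.

A path $k\to j\to i$ is \emph{open} if $(i,k)\notin\Sp$. A connection is \emph{exposed} if it lies on an open path. Thus $j\to i$ is unexposed exactly when
\begin{equation}\label{eq:unexposed}
\Sp_j\subseteq\Sp_i\quad\text{and}\quad\Ch_i\subseteq\Ch_j .
\end{equation}
Two nodes are \emph{reciprocal} if each drives the other. They are \emph{twins} if they have the same parents and the same children. Equivalently, twins are reciprocal and both connections between them are unexposed.

Let $c$ be the least nonnegative integer such that every exposed connection lies on an open path whose endpoints are joined by at most $c$ two-step paths. This number measures parallel paths, and $c\le m-1$.

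\subsection{Existing Identifiability Results}

G\'omez-Herrero et al.\ \cite{gomez} and Haufe et al.\ \cite{haufe} fit (\ref{eq:model}) with $L$ unknown, the latter with a Group Lasso penalty on the connections. Both require $K\ge N$ and obtain identifiability from independent non-Gaussian innovations. The Gaussian state-space method of Cheung et al.\ \cite{cheung} uses a physical model of the lead field. Other results use known stimuli with sparsity and sign constraints \cite{huang}, interventions \cite{mussabayeva}, or data from several domains \cite{xu}. Geiger et al.\ \cite{geiger} allow hidden nodes but observe the others directly. Second-order blind source separation handles Gaussian sources, also for $K<N$, but assumes that they are mutually uncorrelated \cite{sobi,delathauwer}.

The closest result is the mechanism sparsity theory of Lachapelle et al.\ \cite{lachapelle}, which established that a sparsest latent graph can identify latent variables. It covers nonlinear models, and the requirement that every connection be exposed is its graphical criterion. It assumes injective mixing, conditionally independent nodes, and a ``sufficient influence'' condition. For (\ref{eq:model}) these mean that $K\ge N$, that $\Sigma$ is diagonal, and that $A_1,\dots,A_p$ span $V$, so that $p\ge|\Sp|\ge N$. The related theorem of Li et al.\ \cite{li} also starts from a conjugate of the whole space $V$. We replace both $K\ge N$ and $p\ge|\Sp|$ by bounds independent of $N$, and allow correlated innovations.

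\section{Identifiability of Mixed SMART Models}\label{sec:main}

Below, ``almost every'' refers to Lebesgue measure on pairs $(A,L)\in V^p\times\R^{K\times N}$ with $A$ stable. The pattern and the covariances $\Sigma$ and $R$ are arbitrary but fixed.

\begin{theorem}\label{thm:main}
Assume the following.
\begin{enumerate}
\item\label{as:top} \textbf{Topology:} In the uncorrelated setting, no two nodes are twins. In the correlated setting, every connection is exposed.
\item\label{as:size} \textbf{Lags and Sensors:} At least one of the following holds:
\begin{enumerate}
\item[(a)] $p\ge2m$ and $K\ge\min(2m,N)$;
\item[(b)] $p\ge2c+2$ and $K\ge\min(m^2+1,N)$;
\item[(c)] the setting is uncorrelated, no two nodes are reciprocal, $p\ge2$ and $K\ge\min(2m,N)$.
\end{enumerate}
\end{enumerate}
Then the model is identifiable for almost every $(A,L)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
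\end{IEEEproof}

Case (a) covers every admissible topology. Case (b) shows that the number of lags is governed by parallel paths: if $c=1$, four lags suffice at any degree. Case (c) covers every acyclic network, and every feedback network without two-node loops.

The proof has three steps. The sensor covariances reveal the $Np$ poles of the network and the sensor pattern of each pole. First, an expansion around a network with only self-connections shows that $K-1$ sensors determine the model locally. Second, a rival has no more parameters than the true model, so these sensors confine it to a discrete set. It can then match the last sensor only if it has the form (\ref{eq:gauge}). Third, a similar dimension count, with one spare lag in place of one spare sensor, forces $T$ to be monomial. The principle that one spare generic measurement turns local into global uniqueness is known in graph rigidity \cite{tanigawa} and tensor decomposition \cite{casarotti}.

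Each part of the hypothesis is needed.

\begin{theorem}\label{thm:nec}
In each of the following cases, almost every $(A,L)$ gives a model that is not identifiable.
\begin{enumerate}
\item \textbf{Topology:} Assumption~\ref{as:top} fails. Here $p$ and $K$ are arbitrary.
\item \textbf{Lags:} The setting is correlated, the network consists of $m-1\ge1$ parallel two-step paths from one node to another, and $p\le2m-1$. Here $K$ is arbitrary.
\item \textbf{Sensors:} $K<|\Sp|/(2N)$. Here $p$ is arbitrary.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:nec}.
\end{IEEEproof}

Every connection of the parallel network is exposed. Hence, in the correlated setting, the bounds $2m$ and $2c+2$ on the order cannot be lowered even by one. Next, let each node $j$ drive $j+1,\dots,j+m-1$ modulo $N\ge2m$. This network satisfies Assumption~\ref{as:top} and has $|\Sp|=mN$, so it needs at least $m/2$ sensors. The rivals in Theorem~\ref{thm:nec} have different filters or lead fields, although they may share the pattern.

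\section{Network Recovery}\label{sec:recovery}

Write $\Gamma_y(\tau)=\E[y(t+\tau)y(t)^\top]$, and define $\Gamma_x(\tau)$ likewise.

\subsection{Recovery from a Finite Record}

Let $\Theta$ be a compact set of stable models in the given setting that contains the true one. Let $\widehat\Gamma_y(\tau)$ be the sample covariances of one record of length $n$. Among the models in $\Theta$ whose covariances are within $n^{-1/4}$ of $\widehat\Gamma_y(\tau)$ for $0\le\tau\le2Np$, choose one with the fewest connections.

\begin{cor}\label{cor:cons}
Under the assumptions of Theorem~\ref{thm:main}, for almost every $(A,L)$, the chosen model has the true pattern up to relabeling with probability tending to one. Its filters and lead field converge in probability to the true ones, up to labels and units.
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\subsection{Recovery in Polynomial Time}

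The estimator above searches over patterns. With enough sensors and lags, linear algebra can replace the search. Take $m\ge2$ and put $\rho=m^3$.

\begin{theorem}\label{thm:alg}
Suppose that $L$ has rank $N$, that $A_p$ is invertible, and that $p\ge\rho$. Suppose also that any $\rho$ or fewer of the filters $a_{ij}$, $(i,j)\in\Sp$, are linearly independent when truncated to their first $\rho$ lags. Then, for every topology, the algorithm below computes $\Sp$ up to relabeling from $\Gamma_y(1),\dots,\Gamma_y(2p)$. Under Assumption~\ref{as:top} it also computes $A$ and $L$ up to labels and units. It uses $m^{O(m)}N^6+O(p^3K^3)$ arithmetic operations, counting an eigendecomposition as cubic.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:alg}.
\end{IEEEproof}

The rank and independence hypotheses hold for almost every $(A,L)$ once $K\ge N$ and $p\ge m^3$.

Let $f_1,\dots,f_\rho$ be the standard basis of $\R^\rho$, and let $\Lambda^k$ be its $k$th exterior power. Elements of $\R^N$ are written here as rows.

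\begin{enumerate}
\item Restrict to the joint column space of the input covariances, so that $L$ is square. Solve $\Gamma_y(\tau)=\sum_{r=1}^pB_r\Gamma_y(\tau-r)$, $p<\tau\le2p$, for $B_1,\dots,B_p$.
\item For $k=1,\dots,m$, compute the kernel $Z_k$ of
\[
\partial:\Lambda^k\otimes\R^N\to\Lambda^{k+1}\otimes\R^N,\qquad \partial(\omega\otimes v)=\sum_{r\le\rho}(f_r\wedge\omega)\otimes vB_r .
\]
Let $G_k$ be the smallest subspace with $Z_k\subseteq\Lambda^k\otimes G_k$, and put $G_0=0$. Let $\bar Z_k$ be the image of $Z_k$ in $\Lambda^k\otimes(G_k/G_{k-1})$.
\item Compute all linear maps $X$ on $G_k/G_{k-1}$ with $(I\otimes X)\bar Z_k\subseteq\bar Z_k$. Split $G_k/G_{k-1}$ into their joint eigenspaces $J$.
\item For each $J$, find the smallest $H\subseteq\R^\rho$ such that the $J$-component of $\bar Z_k$ lies in $(\Lambda^kH)\otimes J$. Consider the vectors $v$ for which the matrix with rows $vB_1,\dots,vB_\rho$ has all its columns in $H$. Let $\Pi$ be the span of all those rows, and let $\Pi^*=\{v:vB_r\in\Pi\text{ for all }r\le\rho\}$.
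\item List all nonzero intersections of one or more of the subspaces $\Pi$ and $\Pi^*$, by increasing dimension. Build a linearly independent set by adding vectors from each listed subspace until their span contains it. In the uncorrelated setting, take each new vector orthogonal to the earlier ones with respect to the innovation covariance $L\Sigma L^\top$. With these vectors as the rows of $T$, output the matrices $TB_rT^{-1}$ and the lead field $T^{-1}$.
\end{enumerate}

The map $\partial$ is a Koszul flattening, a construction used for tensor rank bounds \cite{landsberg} and tensor decomposition \cite{kmw}. It is useful here because the wedge product of the filters entering a node, tensored with that node, lies in its kernel.

\subsection{Challenges in Realistic Networks}

These results concern exact covariances and consistency. We prove no bound on the record length, which may be very large when $K\ll N$, since $Np$ poles must be resolved. The numbers $N$ and $p$ are taken as known. Theorem~\ref{thm:main} excludes a null set of lead fields, so it says nothing about a particular head model, or about sensors that each record a single node. It does not claim that $\Sigma$ is identified in the correlated setting. We know no efficient algorithm for $K<N$.

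\section{Example MAR Networks}\label{sec:examples}

We first consider three topologies from \cite{bvn}, with generic coefficients.

In the \emph{circle network}, $N\ge3$ nodes form one directed loop. Here $m=2$ and every connection is exposed. Four sensors identify it for every $N$. Two lags suffice with uncorrelated innovations, and four with correlated ones.

The \emph{parallel network}, without its isolated node, has four paths between its end nodes. For the coefficients in \cite{bvn} its false connection score exceeds one. Let $K\ge N$. With uncorrelated innovations, two lags identify this topology from unknown mixtures. With correlated innovations, it is identifiable exactly when $p\ge10$.

The \emph{Winterhalder network} has connections $4\to2$, $2\to1$, $2\to3$ and $1\to3$. Case (c) applies to it. The connection $1\to3$ is unexposed, so with correlated innovations $x_3$ cannot be distinguished from $x_3+\theta x_1$. The algorithm of Theorem~\ref{thm:alg} still returns its pattern.

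Finally, take any connected undirected graph with $N\ge3$ and no cycles of length three or four, and let neighbors drive each other. Every connection is exposed and $c=1$. Four lags and $m^2+1$ sensors suffice in both settings.

\section{Conclusion}

Group sparsity has mainly been used to estimate MAR networks from short records. We have shown that it also determines what the nodes are. Because the same zeros recur at every lag, a generic sparse Gaussian network and its unknown lead field are determined by a number of sensors proportional to the degree, unless the topology has one of the obstructions in Assumption~\ref{as:top}. Record length and efficient recovery with few sensors remain open.

\appendices

\section{Proof of Identifiability}\label{app:main}

In the uncorrelated setting, rescale the nodes of the true model and of every rival so that $\Sigma=\Sigma'=I$. This preserves patterns and null sets. Put $\nu=0$ in the uncorrelated setting and $\nu=N$ in the correlated setting.

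Let $\F_0$ be the field generated over $\mathbb Q$ by the entries of $\Sigma$. Call $(A,L)$ \emph{generic} if its $p|\Sp|+KN$ entries are algebraically independent over $\F_0$. Almost every pair is generic, and we assume that ours is. We use two standard facts.
\begin{itemize}
\item A matrix whose entries are rational functions of $(A,L)$ over $\F_0$ attains its maximal rank at a generic point.
\item For a field extension of characteristic zero and transcendence degree $t$, the derivations of the larger field that vanish on the smaller one form a space of dimension $t$. Their values on a transcendence basis can be prescribed freely \cite[Ch.~VIII]{lang}.
\end{itemize}
The symbol $V$ also denotes the matrices supported on $\Sp$ over whichever field is in use, and $[X,B]=XB-BX$.

\subsection*{Matching the Poles}

Let $P(z)=z^pI-\sum_rA_rz^{p-r}$. Its determinant has $Np$ distinct nonzero roots $\lambda_s$, since this is true for some diagonal $A$. Choose $q_s\ne0$ with $P(\lambda_s)q_s=0$, algebraic over $\F_0(A)$.

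The state $\xi(t)=(x(t);\dots;x(t-p+1))$ evolves by the companion matrix $F$, whose eigenvectors $(q_s;\lambda_s^{-1}q_s;\dots;\lambda_s^{1-p}q_s)$ form a basis. So $Q=[q_1,\dots,q_{Np}]$ has rank $N$, and we have the following \emph{interpolation property}: for any vectors $h_s$, there is exactly one matrix polynomial $Y$ of degree less than $p$ with $Y(\lambda_s)q_s=h_s$ for all $s$.

Let $b_s^\top$ be the dual left eigenvectors, and put $g_s^\top=b_s^\top\E[\xi(t)x(t)^\top]$. Then
\begin{equation}\label{eq:modes}
\Gamma_x(\tau)=\sum_s\lambda_s^\tau q_sg_s^\top,\qquad\tau\ge0 .
\end{equation}
We have $b_s^\top\E[\xi(t)x(t-h)^\top]=\lambda_s^hg_s^\top$ for $h\ge0$. The covariance of $\xi(t)$ is nonsingular because $\Sigma\succ0$, so $g_s\neq0$. That covariance solves a Lyapunov equation, so it is rational in $A$ and $\Sigma$, and $g_s$ is algebraic over $\F_0(A)$. By genericity, every entry of $Lq_s$ and of $Lg_s$ is nonzero.

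\begin{lemma}\label{lem:modes}
Every rival has the same poles $\lambda_s$, and its expansion (\ref{eq:modes}) can be normalized so that
\begin{equation}\label{eq:match}
L'q_s'=Lq_s,\qquad L'g_s'=Lg_s .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\tau\ge1$, $\Gamma_y(\tau)=\sum_s\lambda_s^\tau(Lq_s)(Lg_s)^\top$, and no coefficient vanishes. By the Cayley--Hamilton theorem, this sequence obeys the recurrence given by the characteristic polynomial of the rival's companion matrix. That polynomial has degree $Np$ and must vanish at each $\lambda_s$. So the rival has the same simple poles. Comparing coefficients gives $(L'q'_s)(L'g'_s)^\top=(Lq_s)(Lg_s)^\top$. Rescale $q_s'$, and $g_s'$ inversely.
\end{IEEEproof}

\subsection*{A Weakly Coupled Network}

In this and the next subsection assume $K<N$. Then Assumption~\ref{as:size} gives $K-1\ge2m-1$, and in case (b) it gives $K-1\ge m^2$.

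Fix monic polynomials $\chi_1,\dots,\chi_N$ of degree $p$ whose $Np$ roots are distinct and lie in $(0,1)$. Fix a real $(K-1)\times N$ matrix $M^0$ in which any $K-1$ columns are independent. Let $E(z)$ be a real matrix polynomial of degree less than $p$, supported on the connections.

Consider pairs $(X,W)$ in which $X\in V$ is constant, $W(z)$ has degree less than $p$, and $W(0)$ vanishes on $\Sp$. Impose that $M^0W(z)$ is constant and that
\begin{equation}\label{eq:limit}
\chi_i(\mu)W_{ik}(\mu)=\sum_{j:\,k\to j\to i}\bigl(E_{ij}(\mu)X_{jk}-X_{ij}E_{jk}(\mu)\bigr)
\end{equation}
for every $(i,k)\notin\Sp$ and every root $\mu$ of $\chi_k$. Note that $\chi_i(\mu)\ne0$.

\begin{lemma}\label{lem:limit}
For every $E$, if $X=0$ then $W=0$. In cases (a) and (b), for almost every $E$, these equations force $X$ to vanish on all exposed connections.
\end{lemma}
\begin{IEEEproof}
Fix $k$. Let $w$ be column $k$ of $W$, and let $\mu_1,\dots,\mu_p$ be the roots of $\chi_k$. The equations for this $k$ involve only $w$ and the entries of $X$ on open paths starting at $k$.

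Suppose those entries vanish. For $i\notin\Ch_k$, the polynomial $w_i$ then has $p$ zeros, so $w$ is supported on $\Ch_k$. As $M^0w$ is constant and $|\Ch_k|\le K-1$, $w$ is constant. Since $w(0)$ vanishes on $\Ch_k$, we get $w=0$. This proves the first claim.

\emph{Case (a).} We show that the equations for this $k$ have only the zero solution for one $E$. The same then holds for almost every $E$, simultaneously for all $k$. The values $E(\mu_1),\dots,E(\mu_p)$ can be prescribed freely on the connections. Set $E(\mu_1)=0$, so that $w(\mu_1)$ is supported on $\Ch_k$.

For each $j\in\Ch_k$ with $\Ch_j\not\subseteq\Ch_k$, choose $i_j\in\Ch_j\setminus\Ch_k$ and reserve two further roots. At the first, let $E$ have the single nonzero entry $E_{jk}=1$. At the second, let it have the single nonzero entry $E_{i_jj}=1$. This uses at most $1+2(m-1)\le p$ roots. Set $E=0$ at the others.

At either root $\mu$ reserved for $j$, (\ref{eq:limit}) shows that $w(\mu)-w(\mu_1)$ is supported on $\Ch_k\cup\Ch_j$, which has at most $2m-1$ elements. This vector is annihilated by $M^0$, so it is zero. Hence $w_i(\mu)=0$ for $i\notin\Ch_k$. Now (\ref{eq:limit}) at the first root gives $X_{ij}=0$ for all $i\in\Ch_j\setminus\Ch_k$, and at the second it gives $X_{jk}=0$. So $X$ vanishes on the open paths from $k$, and then $w=0$.

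\emph{Case (b).} Each $w(\mu_s)$ is supported on the at most $m^2$ nodes reachable from $k$ in at most two steps. So all the $w(\mu_s)$ are equal. Let $(i,k)\notin\Sp$ be joined by at most $c$ two-step paths. Then (\ref{eq:limit}) gives $p$ equations in at most $2c+1$ unknowns: the common value $w_i(\mu_s)$ and the entries of $X$ on those paths. They have full column rank if $E(\mu_1)=0$ and each connection on those paths is the single nonzero entry of $E$ at a root of its own. So they have full column rank for almost every $E$. By the definition of $c$, such paths cover all exposed connections.
\end{IEEEproof}

\subsection*{Local Identifiability from $K-1$ Sensors}

Let $M$ be the first $K-1$ rows of $L$, and let $\ell$ be the last row. Let $\F\subset\mathbb C$ be the algebraic closure of $\F_0(A,M)$. Let $\D\subseteq\F$ be generated over $\F_0$ by the $\lambda_s$ and the ratios of the entries of each $Mq_s$. In the uncorrelated setting, adjoin also the entries of each $(Mq_s)(Mg_s)^\top$.

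\begin{lemma}\label{lem:local}
The transcendence degree of $\D$ over $\F_0$ is at least $d=p|\Sp|+(K-1)N-\nu$.
\end{lemma}
\begin{IEEEproof}
We must show that the derivations of $\F$ vanishing on $\D$ form a space of dimension at most $\nu$. Denote one by a dot, acting coefficientwise on polynomials.

\emph{Linearization.} We have $\dot\lambda_s=0$ and $\dot Mq_s+M\dot q_s=\kappa_sMq_s$ for scalars $\kappa_s$. Define $Y$ by interpolation from $Y(\lambda_s)q_s=\dot q_s-\kappa_sq_s$. Differentiating $P(\lambda_s)q_s=0$, we obtain
\[
\bigl(\dot M+MY(\lambda_s)\bigr)q_s=0,\qquad\bigl(\dot P(\lambda_s)+P(\lambda_s)Y(\lambda_s)\bigr)q_s=0 .
\]
Since $P$ is monic, there is a unique division $PY=UP+\rem(PY)$ with remainder of degree less than $p$. Uniqueness in the interpolation property gives
\begin{equation}\label{eq:tangent}
\dot M=-MY(z),\qquad\dot P=-\rem(PY).
\end{equation}
So the linear map from derivations to polynomials $Y$ is injective, and $Y$ satisfies:
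\begin{enumerate}
\item[(i)] $MY(z)$ is constant;
\item[(ii)] $\rem(PY)$ is supported on $\Sp$;
\item[(iii)] in the uncorrelated setting, the rational map $\Phi(A,M)=(M\Gamma_x(\tau)M^\top)_{0\le\tau<Np}$ has zero derivative in the direction $\dot M=-MY(0)$, $\dot P=-\rem(PY)$.
\end{enumerate}
Condition (iii) holds because, by (\ref{eq:modes}), the entries of $\Phi$ lie in $\D$. In the correlated setting, add the $N$ equations
\begin{enumerate}
\item[(iv)] $Y(0)$ has zero diagonal.
\end{enumerate}
It suffices to show that the resulting linear system has only the zero solution. Its coefficients are rational in $(A,M)$ and are defined for all stable $A$. So it suffices to show this at one real stable point.

\emph{Weak coupling.} Take $M=M^0$ and $P=D-\epsilon E$, where $D=\mathrm{diag}(\chi_i)$ and $E$ is as in Lemma~\ref{lem:limit}. This is stable for small $\epsilon$. Suppose there are nonzero solutions for a sequence $\epsilon\downarrow0$. Write each as $Y=X+\epsilon W$, where $X$ is the part of $Y(0)$ on $\Sp$. Normalize $\|X\|+\|W\|=1$, and pass to a subsequence with a limit $(X,W)\ne0$.

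By (i), $M^0W$ is constant. We have $\rem(PX)=PX-XP$, which equals $-\epsilon(EX-XE)$ off $\Sp$. As $\epsilon\to0$, entry $(i,k)$ of $\rem(PW)$ tends to the remainder of $\chi_iW_{ik}$ modulo $\chi_k$. Dividing the equations (ii) by $\epsilon$ therefore gives (\ref{eq:limit}) in the limit.

In the correlated setting, (iv), Lemma~\ref{lem:limit} and Assumption~\ref{as:top} now give $X=0$ and then $W=0$, a contradiction.

\emph{Uncorrelated innovations.} Since $Y\to X$, (iii) in the limit says that $\Phi$ has zero derivative at $(D,M^0)$ in the direction $\dot P=[X,D]$, $\dot M=-M^0X$. This direction is tangent to $(TDT^{-1},M^0T^{-1})$ with $T=I+\theta X$. By (\ref{eq:gauge}), moving along this curve has the same effect as keeping $(D,M^0)$ and changing the innovation covariance to $I-\theta\Delta+O(\theta^2)$, where $\Delta=X+X^\top$.

Let $h_j$ be the impulse response of $z^p/\chi_j(z)$, and let $M^0_j$ be column $j$ of $M^0$. We have shown that
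\[
\sum_{j,i}\Delta_{ji}\,M^0_j(M^0_i)^\top\sum_{t\ge0}h_j(t+\tau)h_i(t)=0,\qquad0\le\tau<Np .
\]
Now $h_j(t)$ is a combination of the $\mu^t$, over the roots $\mu$ of $\chi_j$, with nonzero coefficients. All $Np$ roots are distinct, so the coefficient of each $\mu^\tau$ above vanishes. Since $M_j^0\ne0$, for each root $\mu$ of $\chi_j$ we get
\[
\sum_i\Delta_{ji}H_i(\mu)M^0_i=0,\qquad H_i(\mu)=\sum_{t\ge0}h_i(t)\mu^t=\prod_{\chi_i(\mu')=0}\frac1{1-\mu\mu'}>0 .
\]
Row $j$ of $\Delta$ is supported on $\Sp_j\cup\Ch_j$, which has at most $2m-1$ elements. Hence $\Delta=0$.

So $X\in V$ is skew-symmetric, and is supported on reciprocal pairs. In case (c), $X=0$. In cases (a) and (b), there are no twins, so each reciprocal pair has an exposed connection, and Lemma~\ref{lem:limit} gives $X=0$. Then $W=0$, again a contradiction.
\end{IEEEproof}

\subsection*{The Last Sensor}

\begin{lemma}\label{lem:sensor}
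For every rival there is an invertible complex $T$ with $A'_r=TA_rT^{-1}$ and $L'=LT^{-1}$. In the uncorrelated setting, $TT^\top=I$.
\end{lemma}
\begin{IEEEproof}
Suppose first that $K<N$. In the correlated setting, rescale the rival's nodes so that each column of $M'$ is zero or has an entry equal to one. In both settings, $\F_0(A',M')$ then has transcendence degree at most $p|\Sp'|+(K-1)N-\nu\le d$ over $\F_0$.

By Lemma~\ref{lem:modes}, the generators of $\D$ can be computed from the rival, so they are algebraic over $\F_0(A',M')$. In the uncorrelated setting this uses $\Sigma'=I$. By Lemma~\ref{lem:local}, the two fields have the same algebraic closure. Thus all entries of $A'$ and $M'$ lie in $\F$.

The direction of $q_s'$ is determined by $A'$ and $\lambda_s$, and its scale by $M'q'_s=Mq_s\ne0$. So $q_s'\in\F^N$. In the uncorrelated setting, likewise $g_s'\in\F^N$.

The entries of $\ell$ are algebraically independent over $\F$. Therefore
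\begin{equation}\label{eq:last}
h\in\F^N\text{ and }\ell h=0\quad\Longrightarrow\quad h=0 .
\end{equation}
By (\ref{eq:match}), $\ell Q=\ell'Q'$. If $b\in\F^{Np}$ and $Q'b=0$, then $\ell Qb=0$, so $Qb=0$. Both matrices have rank $N$, so $Q'=TQ$ for an invertible $T$ over $\F$.

Now (\ref{eq:match}) gives $L'T=L$. Let $P'$ be the rival's matrix polynomial. Then $P'T-TP$ has degree less than $p$, and its value at $\lambda_s$ annihilates $q_s$. By the interpolation property it is zero, so $A_r'=TA_rT^{-1}$.

In the uncorrelated setting, (\ref{eq:match}) also gives $\ell(T^{-1}g'_s-g_s)=0$, so $g_s'=Tg_s$ by (\ref{eq:last}). By (\ref{eq:modes}), the rival's node covariances are $T\Gamma_x(\tau)T^\top$ for $\tau\ge0$. The identity $\Sigma=\Gamma_x(0)-\sum_rA_r\Gamma_x(r)^\top$ then gives $I=TT^\top$.

If $K\ge N$, then $L$ is injective. The last three paragraphs apply with $L$, $L'$ and $\mathbb C$ in place of $\ell$, $\ell'$ and $\F$.
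\end{IEEEproof}

\subsection*{The Last Lag}

\begin{lemma}\label{lem:rigid}
Suppose that $[X,A_r]\in V$ for $r=1,\dots,p-1$. In the uncorrelated setting suppose also that $X^\top=\pm X$. Then $X$ is diagonal.
\end{lemma}
\begin{IEEEproof}
The commutator of a diagonal matrix with $A_r$ lies in $V$, so we may subtract the diagonal of $X$. We must then show that a linear system has only the zero solution, and it suffices to do so for one $A\in V^p$. Take $A_1$ diagonal with distinct entries. This forces $X\in V$, which settles case (c).

In the other cases $p-2\ge2c$. Take $A_2,\dots,A_{p-1}$ generic. For $(i,k)\notin\Sp$ joined by at most $c$ two-step paths, the equations
\[
\sum_{j:\,k\to j\to i}\bigl(X_{ij}a_{jk}(r)-a_{ij}(r)X_{jk}\bigr)=0,\qquad r=2,\dots,p-1,
\]
have at most $2c$ unknowns and algebraically independent coefficients. So $X$ vanishes on all exposed connections, which settles the correlated setting. In the uncorrelated setting, $X_{ij}=\pm X_{ji}\ne0$ would make $i$ and $j$ twins.
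\end{IEEEproof}

We now show that the matrix $T$ of Lemma~\ref{lem:sensor} is monomial. Work over the field $\mathbb Q(A,T)$. Let $V'$ be the matrices supported on $\Sp'$, and put
\[
\widetilde V=T^{-1}V'T,\qquad\delta=\dim(V+\widetilde V)-\dim\widetilde V .
\]
Let $\mathcal X$ be the space of matrices $X$, required to be skew-symmetric in the uncorrelated setting, such that $[X,A_r]\in V+\widetilde V$ for all $r\le p$. We bound its dimension from both sides.

Given $C_1,\dots,C_p\in V$, genericity provides a derivation with $\dot A_r=C_r$. Put $X=T^{-1}\dot T$, which is skew-symmetric if $T^\top T=I$. Differentiating $TA_rT^{-1}\in V'$ gives $C_r+[X,A_r]\in\widetilde V$. So the map
\[
\mathcal X\to\bigl((V+\widetilde V)/\widetilde V\bigr)^p,\qquad X\mapsto([X,A_r])_{r\le p},
\]
is onto. In the correlated setting its kernel contains $T^{-1}\Delta T$ for every diagonal $\Delta$. Hence $\dim\mathcal X\ge p\delta+\nu$.

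On the other hand, by Lemma~\ref{lem:rigid} the map
\[
\mathcal X\to\bigl((V+\widetilde V)/V\bigr)^{p-1},\qquad X\mapsto([X,A_r])_{r<p},
\]
has a kernel of dimension at most $\nu$. Since $|\Sp'|\le|\Sp|$, the quotient $(V+\widetilde V)/V$ has dimension at most $\delta$. Hence $\dim\mathcal X\le(p-1)\delta+\nu$.

It follows that $\delta=0$. So $V\subseteq\widetilde V$, and the two are equal by dimension. Take a rational diagonal $\Delta$ with distinct entries and put $X=T^{-1}\Delta T$. Then $[X,A_r]\in\widetilde V=V$, and $X$ is symmetric in the uncorrelated setting. By Lemma~\ref{lem:rigid}, $X$ is diagonal, so $T$ is monomial. Finally, $T$ is real, because $L'T=L$ and $L$ has no zero column. This proves Theorem~\ref{thm:main}.

\section{Proof of Necessary Conditions}\label{app:nec}

Let $(A,L)$ be generic, with $\Sigma=I$ in the uncorrelated setting. Distinct matrices $T$ in (\ref{eq:gauge}) give distinct pairs $(A,L)$. Indeed, if $T$ fixes the pair, then $Tq_s$ is a multiple of $q_s$ and $LTq_s=Lq_s\neq0$, so $T=I$. For the first two cases it therefore suffices to find a real non-monomial $T$, orthogonal in the uncorrelated setting, with $TA_rT^{-1}\in V$ for all $r$.

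\subsection*{Topology}

The relation (\ref{eq:unexposed}) is reflexive and transitive. So the matrices supported on the pairs $(i,j)$ that satisfy it form an algebra $\mathcal A$ containing $I$. Left multiplication by the unit matrix at $(i,j)$ moves row $j$ to row $i$, and right multiplication moves column $i$ to column $j$. By (\ref{eq:unexposed}), both preserve $V$. Hence
\begin{equation}\label{eq:algebra}
TVT^{-1}=V\quad\text{for every invertible }T\in\mathcal A .
\end{equation}
If $j\to i$ is unexposed, take $T$ to be $I$ plus the unit matrix at $(i,j)$. If $i$ and $j$ are twins, take a rotation by $\pi/4$ in their coordinate plane.

\subsection*{Lags}

Let the paths be $0\to j\to m$ for $j=1,\dots,m-1$. By appending generic lags, we may assume that $p=2m-1$, since the construction of $T$ does not use stability. Let $T$ fix $x_0$ and send
\[
x_j\mapsto x_j+\alpha_jx_0,\qquad x_m\mapsto x_m+\sum_j\beta_jx_j+\gamma x_0 .
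\]
The only entry of $TA_rT^{-1}$ that can lie outside the pattern is $(m,0)$. Row $m$ of $T$ is $(\gamma,\beta,1)$, and column $0$ of $T^{-1}$ is $(1,-\alpha,\alpha^\top\beta-\gamma)$. So this filter vanishes exactly when
\[
\gamma(a_{00}-a_{mm})+\sum_j(\beta_ja_{j0}-\alpha_ja_{mj})=\sum_jt_j(a_{jj}-a_{mm}),\qquad t_j=\alpha_j\beta_j .
\]
The $2m-1$ vectors on the left form a basis of $\R^p$. Solving gives $\alpha=Bt$, $\beta=B't$, and $\gamma$ as a linear function of $t$. The entries of $B$ and $B'$ are algebraically independent, because the $a_{jj}$ are generic. It remains to find a nonzero real solution of the $m-1$ quadratic equations $t_j=(Bt)_j(B't)_j$.

Any matrix whose $j$th row is taken from $B$ or from $B'$, for each $j$, is invertible. So the system has no solutions at infinity. By B\'ezout's theorem it has $2^{m-1}$ complex solutions, counted with multiplicity. The solution $t=0$ is simple, and nonreal solutions come in conjugate pairs. Hence there is a real solution $t\ne0$, and its matrix $T$ is not monomial.

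\subsection*{Sensors}

For $\tau\ge1$, the difference of the sensor covariances of two models obeys a linear recurrence of order $2Np$. So $\Gamma_y(0),\dots,\Gamma_y(2Np)$ determine the distribution of $y$.

Fix $\Sigma$ and $R$. By (\ref{eq:modes}), these covariances are functions of $Np$ poles and $Np$ rank-one $K\times K$ matrices. So the rational map from $(A,L)$ to the covariances has rank at most $Np(1+2K-1)=2KNp$. Its rank is constant near a generic point, so its fiber there is a manifold of dimension at least $p|\Sp|+KN-2KNp>N$. Every point of this fiber is a rival. The images of $(A,L)$ under monomial matrices form a set of dimension at most $N$, so some rival is not among them.

\section{Proof of Corollary~\ref{cor:cons}}\label{app:cor}

The sample covariances of a stable Gaussian model have error $O_P(n^{-1/2})$. So, with probability tending to one, the true model is feasible. The chosen model then has a pattern of size at most $|\Sp|$, and its covariances up to lag $2Np$ are within $2n^{-1/4}$ of the truth.

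Consider any sequence of models in $\Theta$ with these two properties. By compactness, continuity and the recurrence in Appendix~\ref{app:nec}, each limit point is a rival. By Theorem~\ref{thm:main}, it has the true filters and lead field up to labels and units. Models close enough to it have all of its connections, and the bound on the pattern size leaves room for no others. Both claims follow.

\section{Proof of Polynomial-Time Recovery}\label{app:alg}

\subsection*{Removing the Sensor Noise}

The block matrix $[\Gamma_x(\tau-r)]$, with $1\le r\le p<\tau\le2p$, equals $F^p\,\E[\xi\xi^\top]$. It is invertible because $A_p$ is. It involves only positive lags, at which the sensor noise does not contribute. So Step~1 finds the range of $L$ and the matrices $B_r=LA_rL^{-1}$. The Yule--Walker equations at lags $p$ and $0$ then give $L\Gamma_x(0)L^\top$ and $L\Sigma L^\top$.

The remaining steps commute with the change of coordinates $v\mapsto vL$. We may therefore assume that $B_r=A_r$. Truncate all filters to $\rho$ lags, and let $e_i$ be the standard basis of $\R^N$. For $\omega=\sum_i\omega_i\otimes e_i$,
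\begin{equation}\label{eq:koszul}
(\partial\omega)_j=\sum_{i\in\Ch_j}a_{ij}\wedge\omega_i .
\end{equation}
Let $U_j=\spn\{a_{ij}:i\in\Ch_j\}$. By hypothesis, the filters leaving any $m^2$ nodes are independent. For a parent set $S$, meaning a set of the form $\Sp_i$, define
\[
U_S=\bigoplus_{j\in S}U_j,\qquad\Omega_S=\bigwedge_{j\in S}U_j\subseteq\Lambda^{|S|},\qquad J_S=\spn\{e_i:\Sp_i=S\}.
\]

\subsection*{The Kernel}

Let $\omega\in Z_k$ and $j\in\Sp_i$. Wedging (\ref{eq:koszul}) with the other filters leaving $j$ gives $\bigl(\bigwedge_{l\in\Ch_j}a_{lj}\bigr)\wedge\omega_i=0$. Expand $\omega_i$ using a basis of $\R^\rho$ that contains all filters leaving $\Sp_i$. Every monomial that occurs must then contain a filter leaving $j$, for each $j\in\Sp_i$. This has three consequences:
\begin{itemize}
\item $\omega_i$ lies in the ideal generated by $U_j$, for each $j\in\Sp_i$;
\item $\omega_i=0$ if $|\Sp_i|>k$;
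\item $\omega_i\in\Omega_{\Sp_i}$ if $|\Sp_i|=k$.
\end{itemize}

Conversely, for $0\ne v\in J_S$ put $\omega(v)=\bigwedge_{j\in S}\bigl(\sum_iv_ia_{ij}\bigr)\neq0$. By (\ref{eq:koszul}), $\partial$ annihilates $(\omega(v)\wedge\zeta)\otimes v$ for every $\zeta$. It follows that
\[
G_k=\spn\{e_i:|\Sp_i|\le k\},\qquad G_k/G_{k-1}\cong\bigoplus_{|S|=k}J_S,\qquad\bar Z_k\subseteq\bigoplus_{|S|=k}\Omega_S\otimes J_S .
\]

\subsection*{Separating the Parent Sets}

\begin{lemma}
The maps found in Step~3 are exactly those that act by a scalar on each $J_S$.
\end{lemma}
\begin{IEEEproof}
We first show that the projection onto $J_S$ preserves $\bar Z_k$. Consider the nodes $i$ that have one parent in $S$ and another outside $S$. There are at most $m(m-1)$ of them, because a node with parent set $S$ is a child of every node in $S$. Select one parent outside $S$ for each. Together with $S$ this gives at most $m^2$ nodes. So some linear map $\varphi$ on $\R^\rho$ is the identity on $U_S$ and is zero on $U_j$ for every selected $j$. Extend $\varphi$ to the exterior algebra.

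Let $\omega\in Z_k$. By the first consequence above, $\varphi(\omega_i)=0$ for each of the nodes $i$ just considered. Put $\omega'_i=\varphi(\omega_i)$ if $\Sp_i\subseteq S$, and $\omega'_i=0$ otherwise. For $j\in S$ we have $(\partial\omega')_j=\varphi((\partial\omega)_j)=0$. For $j\notin S$, every term of $(\partial\omega')_j$ vanishes. So $\omega'\in Z_k$. Since $\varphi$ fixes $\Omega_S$, the image of $\omega'$ in $\bar Z_k$ is the $J_S$-component of the image of $\omega$.

Conversely, let $X$ preserve $\bar Z_k$. Take $0\ne v\in J_S$, and let $v'$ be its image under $X$. Then $\omega(v)\otimes v'\in\bar Z_k$. For $S'\ne S$ we have $\Omega_S\cap\Omega_{S'}=0$, since $|S\cup S'|\le2m\le m^2$. So $v'\in J_S$.

Lift $\omega(v)\otimes v'$ to $Z_k$ and fix $j\in S$. Let $\zeta$ be the wedge product of the $a_{lj}$ with $l\in\Ch_j$ and $\Sp_l\ne S$. Wedging (\ref{eq:koszul}) with $\zeta$ gives
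\[
\zeta\wedge\Bigl(\sum_iv'_ia_{ij}\Bigr)\wedge\omega(v)=0 .
\]
The filters leaving $S$ are independent, so $v'$ is a multiple of $v$. Every nonzero vector of $J_S$ is thus an eigenvector, and $X$ is scalar on $J_S$.
\end{IEEEproof}

So Step~3 returns the spaces $J_S$. In Step~4, $H\subseteq U_S$. If $\Sp_i=S$, then $H$ contains the factors $a_{ij}$ of $\omega(e_i)$, so $e_i$ is one of the vectors $v$ considered there. The rows $e_iA_r$ span $\spn\{e_j:j\in S\}$, by independence of these factors. For any vector $v$ considered there and any $j\notin S$, the column $\sum_iv_ia_{ij}$ lies in $U_j\cap U_S=0$. This identifies $\Pi$. Such a column vanishes exactly when $v$ vanishes on $\Ch_j$, which identifies $\Pi^*$:
\[
\Pi=\spn\{e_j:j\in S\},\qquad\Pi^*=\spn\{e_i:\Sp_i\subseteq S\}.
\]

\subsection*{Choosing the Basis}

All subspaces listed in Step~5 are coordinate subspaces. Let $C_i$ be the smallest one containing $e_i$. It lies in the space $\Pi^*$ of $\Sp_i$, and in the space $\Pi$ of $\Sp_l$ for every $l\in\Ch_i$. So $e_j\in C_i$ implies (\ref{eq:unexposed}).

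After each listed subspace is processed, the chosen vectors span the sum of the subspaces processed so far. When $C$ is reached, each $e_i\in C$ outside that sum has $C_i=C$, since a smaller $C_i$ would have come earlier. We can therefore label the chosen vectors so that the $i$th lies in $C_i$. Then $T$ belongs to the algebra $\mathcal A$ of Appendix~\ref{app:nec}, and by (\ref{eq:algebra}) the output is supported on $\Sp$.

Conjugation by $T$ is a bijection of $V$. So the output filter at $(i,j)\in\Sp$ is a nontrivial combination of the true filters, and by (\ref{eq:unexposed}) it involves only filters leaving $\Sp_i$. It is therefore nonzero, and the output pattern is exactly $\Sp$.

If every connection is exposed, $\mathcal A$ consists of the diagonal matrices. In the uncorrelated setting without twins, the $C_i$ are distinct, so each listed subspace contributes at most one new coordinate $e_i$. Orthogonality then makes the new vector a multiple of $e_i$. In both cases $T$ is diagonal.

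For the operation count, the exterior powers used have dimension $m^{O(m)}$. The largest linear system is that of Step~3, with at most $N^2$ unknowns and $m^{O(m)}N^2$ equations. Step~5 lists at most $2^mN$ subspaces, each of dimension at most $m$. This gives the stated bound.

\end{document}
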